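# A Short Proof of the Casgrain–Jaimungal Equilibrium Theorem for Algorithmic Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casgrain and Jaimungal study a market in which finitely many sub-populations of traders, with different quadratic costs, filter a latent drift and interact through linear permanent price impact. Their main theorem gives the unique mean-field equilibrium in closed form, and a companion theorem gives its $\epsilon$-Nash property. We give short, self-contained proofs of both, for every horizon and every strength of impact. As in their arguments, the market filtration is held fixed, and we take it and the drift to be independent of the initial inventories. The main step is a maximum principle for the aggregate long and short positions, which replaces the existence theory for non-symmetric Riccati equations. A single quadratic identity then yields optimality, uniqueness and the $\epsilon$-Nash property. For open-loop deviations based on market information and the agent's own inventory, we obtain the sharper rate $\epsilon=O(N^{-2}+\eta_N^2)$, where $\eta_N$ is the error in the sub-population proportions.

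## 1. Introduction

A trader who unwinds a position moves the price for everyone else, and must do so without seeing the factors that drive that price. Mean-field games (MFGs) [11, 13] make this problem tractable by replacing the other traders with their average order flow. When traders have different preferences, each type has its own average flow, and all of these flows must be determined together.

Casgrain and Jaimungal [4] give the equilibrium of such a game in closed form, and extend their method to differing beliefs in [5]. Following the variational approach of [2], they prove concavity and Gâteaux differentiability and derive a forward-backward stochastic differential equation (FBSDE). They solve it through successive ansatzes, and then verify consistency. The essential difficulty is to show that a non-symmetric matrix Riccati equation does not blow up, for which they appeal to [8, 9].

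The same difficulty recurs in related work. Cardaliaguet and Lehalle [3] allow arbitrary impact for identical agents, but assume small impact for heterogeneous agents. The heterogeneous finite games of [6, 7] are solved under monotonicity or weak interaction conditions. The operator method of [1] treats agents who share the same cost operators. For transient impact, Neuman and Voß [14] obtain the equilibrium from a matrix exponential, assuming that certain expressions in its entries do not vanish. The reduction of a linear FBSDE to a non-degeneracy condition of this kind is classical [15].

We use that reduction, and our main contribution is an elementary proof that the condition always holds in the model of [4]. The idea is that, in an unforced market starting from zero inventories, neither the total long position nor the total short position can decrease. The terminal penalty, however, makes every non-zero position shrink at the horizon. Hence all positions vanish. The closest use of order structure that we know of is the M-matrix analysis of Riccati equations for market-making games in [10]. The form of the individual control, a mean-field rate plus an inventory correction, is taken from [3, 4].

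Beyond this observation, we need only linear ODEs, the product rule, Fubini's theorem and the strong law of large numbers. We use no result of [4], no innovations process, no Gâteaux calculus and no theorem on Riccati equations. The argument also repairs two steps of the original proofs; see Remarks 3.5 and 4.2.

Section 2 recalls the model. Section 3 solves the MFG, and Section 4 treats the finite game. Section 5 concludes, and the two appendices contain the proofs.

## 2. Model Setup

### 2.1. The Agents and the Price

Fix $T>0$ and a filtered probability space $(\Omega,(\mathcal G_t)_{t\le T},\mathbb P)$. Let $\mathbb H^2$ be the space of processes with $\|\nu\|^2=\mathbb E\int_0^T|\nu_t|^2dt<\infty$. Controls that agree $\mathbb P\times dt$ almost everywhere are identified. In particular, a càdlàg adapted control is identified with its predictable process of left limits.

Each agent $j\in\mathbb N$ has a type $k(j)\in\{1,\dots,K\}$. Among the first $N$ agents, $N_k$ have type $k$, and $N_k/N\to p_k\in(0,1)$. An agent who trades at rate $\nu$ holds
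$$q^{j,\nu}_t=Q^j+\int_0^t\nu_u\,du .$$
The initial inventories $Q^j$ are independent and $\mathcal G_0$-measurable, with $\mathbb E Q^j=m_{k(j)}$ and $\sup_j\mathbb E(Q^j)^2<\infty$. With $N$ agents, the price is
$$S_t=S_0+\int_0^t\big(A_u+\lambda\bar\nu^{(N)}_u\big)du+M_t,\qquad \bar\nu^{(N)}=\frac1N\sum_{i\le N}\nu^i .$$
Here $\lambda\in\mathbb R$, the drift $A\in\mathbb H^2$ is $\mathcal G$-predictable, and $M$ is a square-integrable $\mathcal G$-martingale with $M_0=0$. Neither $A$ nor $M$ depends on the controls.

### 2.2. The Agents' Information

All agents observe a market filtration $\mathcal F\subseteq\mathcal G$ satisfying the usual conditions. We assume that the family $(Q^j)_j$ is independent of $\mathcal F_T\vee\sigma(A)$. Put
$$\mathcal F^j_t=\mathcal F_t\vee\sigma(Q^j),\qquad \mathcal F^+_t=\mathcal F_t\vee\sigma(Q^1,Q^2,\dots).$$
Agent $j$ chooses from $\mathcal A^j$, the set of $\mathcal F^j$-predictable elements of $\mathbb H^2$. The larger set $\mathcal A^+$ is defined in the same way from $\mathcal F^+$.

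In [4], $\mathcal F$ is described as the filtration of the price. It is used there as a fixed filtration, the same in the finite and limiting games, to which the initial inventories add no information about the drift. Our assumption makes this convention explicit. The $N$-player price may also reveal something about other agents' inventories, and we cover deviations that exploit this through $\mathcal A^+$ in Section 4.

Let $\widehat A\in\mathbb H^2$ be a progressive version of $\mathbb E[A_t\mid\mathcal F_t]$. By independence,
$$\mathbb E[A_t\mid\mathcal F_t^+]=\widehat A_t\ \text{ for a.e. }t,\qquad\text{and every $\mathcal F$-martingale is an $\mathcal F^+$-martingale.}\tag{2.1}$$

### 2.3. The Agents' Objectives

Type $k$ has parameters $a_k>0$, $\phi_k\ge0$ and $\Psi_k>0$. An agent of this type pays $S_t+a_k\nu_t$ per share, and maximizes the expectation of terminal cash plus $q_T(S_T-\Psi_kq_T)-\phi_k\int_0^Tq_t^2dt$.

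For an order flow $\mu\in\mathbb H^2$, and with $q=q^{j,\nu}$ and $k=k(j)$, define
$$\overline H_j(\nu;\mu)=\mathbb E\Big[\int_0^T\big\{q_t(A_t+\lambda\mu_t)-a_k\nu_t^2-\phi_kq_t^2\big\}dt-\Psi_kq_T^2\Big].\tag{2.2}$$
Integration by parts shows that, up to an additive constant, the objective in the $N$-player game is
$$H_j(\nu^j,\nu^{-j})=\overline H_j\big(\nu^j;\bar\nu^{(N)}\big).\tag{2.3}$$
This is the integrated objective used throughout [4].

## 3. Solving the Mean-Field Game

A *mean-field equilibrium* consists of controls $\nu^j\in\mathcal A^j$ and $\mathcal F$-predictable mean fields $\bar\nu^1,\dots,\bar\nu^K\in\mathbb H^2$ with two properties. First, each $\nu^j$ maximizes $\overline H_j(\cdot\,;\bar\nu)$ over $\mathcal A^j$, where $\bar\nu=\sum_kp_k\bar\nu^k$. Second, for every $k$,
$$\lim_{N\to\infty}\frac1{N_k}\sum_{j\le N,\;k(j)=k}\nu^j=\bar\nu^k\qquad\mathbb P\times dt\text{-a.e.}\tag{3.1}$$

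### 3.1. Solving the Mean-Field Equation

Let $\boldsymbol a,\boldsymbol\phi,\boldsymbol\Psi$ be the diagonal matrices with entries $a_k,\phi_k,\Psi_k$. Let $\mathbf 1$ be the vector of ones, and put $\Lambda=\lambda\mathbf 1(p_1,\dots,p_K)$ and $J=(2\boldsymbol a)^{-1}$.

Given a scalar $\mathcal F$-progressive signal $\alpha\in\mathbb H^2$ and $\boldsymbol m\in\mathbb R^K$, consider the FBSDE
$$\begin{cases}\boldsymbol q_t=\boldsymbol m+\int_0^t\boldsymbol\nu_u\,du,\\[2pt] -d(2\boldsymbol a\boldsymbol\nu_t)=(\alpha_t\mathbf 1+\Lambda\boldsymbol\nu_t-2\boldsymbol\phi\boldsymbol q_t)\,dt-d\mathcal M_t,\\[2pt] \boldsymbol a\boldsymbol\nu_T=-\boldsymbol\Psi\boldsymbol q_T .\end{cases}\tag{3.2}$$
The unknowns are a càdlàg $\mathcal F$-adapted process $\boldsymbol\nu\in\mathbb H^2$ and an $\mathcal F$-martingale $\mathcal M$ starting at zero. Define $K\times K$ matrices $U_t,V_t$ by
$$(U_t\;\;V_t)=(2\boldsymbol\Psi\;\;I)\,e^{-(T-t)B},\qquad B=\begin{pmatrix}0&-J\\-2\boldsymbol\phi&\Lambda J\end{pmatrix}.\tag{3.3}$$
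The next two results hold for any $K\ge1$ and any positive weights $p_k$.

**Lemma 3.1.** *For every $\lambda\in\mathbb R$ and $t\in[0,T]$, the matrix $V_t$ is invertible.*

*Proof.* See Appendix A.1.

**Proposition 3.2.** *The FBSDE (3.2) has exactly one solution. Its martingale is square-integrable, and*
$$2\boldsymbol a\boldsymbol\nu_t=\boldsymbol g_{1,t}+\boldsymbol g_{2,t}\boldsymbol q_t,\qquad \boldsymbol g_{1,t}=\int_t^TV_t^{-1}V_u\mathbf 1\,\mathbb E[\alpha_u\mid\mathcal F_t]\,du,\qquad \boldsymbol g_{2,t}=-V_t^{-1}U_t .\tag{3.4}$$
*These coefficients agree with those of [4], in the following sense.*

1. *$\boldsymbol g_2$ is the unique solution on $[0,T]$ of $-\boldsymbol g_2'=(\Lambda+\boldsymbol g_2)J\boldsymbol g_2-2\boldsymbol\phi$ with $\boldsymbol g_{2,T}=-2\boldsymbol\Psi$.*
2. *$V_t^{-1}V_u$ is the time-ordered exponential of $(\Lambda+\boldsymbol g_2)J$ over $[t,u]$.*
3. *$\boldsymbol g_{2,t}=Y_{2,t}Y_{1,t}^{-1}$, where $\binom{Y_{1,t}}{Y_{2,t}}=e^{(T-t)B}\binom{I}{-2\boldsymbol\Psi}$.*

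*Proof.* See Appendix A.2.

### 3.2. The Agent's Best Response

Let $\gamma_k=\sqrt{\phi_k/a_k}$, and set
$$v_k(t)=\cosh\big(\gamma_k(T-t)\big)+\frac{\Psi_k}{a_k}\,\frac{\sinh(\gamma_k(T-t))}{\gamma_k},\qquad\rho_k=\frac{v_k}{v_k(0)} .$$
When $\gamma_k=0$, the quotient $\sinh(\gamma_k(T-t))/\gamma_k$ is read as $T-t$. Then $\rho_k>0>\rho_k'$ on $[0,T]$, and
$$a_k\rho_k''=\phi_k\rho_k,\qquad\rho_k(0)=1,\qquad a_k\rho_k'(T)=-\Psi_k\rho_k(T).\tag{3.5}$$

Fix an $\mathcal F$-predictable flow $\mu\in\mathbb H^2$, and consider the scalar equation
$$dq_t=\nu_t\,dt,\qquad-d(2a_k\nu_t)=(\widehat A_t+\lambda\mu_t-2\phi_kq_t)\,dt-d\mathcal M_t,\qquad a_k\nu_T=-\Psi_kq_T .\tag{3.6}$$
This is (3.2) in dimension one, with $\Lambda=0$ and $\alpha=\widehat A+\lambda\mu$. It therefore has a unique $\mathcal F$-adapted solution with $q_0=m_k$, which we denote by $u^k[\mu]$.

**Lemma 3.3.** *Let $k=k(j)$. The control*
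$$\nu^\circ=u^k[\mu]+(Q^j-m_k)\rho_k'\in\mathcal A^j\tag{3.7}$$
*solves (3.6) with $q_0=Q^j$. For every $\omega\in\mathcal A^+$, with $r_t=\int_0^t\omega_u\,du$,*
$$\overline H_j(\nu^\circ+\omega;\mu)=\overline H_j(\nu^\circ;\mu)-D_k(\omega),\qquad D_k(\omega)=\mathbb E\Big[\int_0^T(a_k\omega_t^2+\phi_kr_t^2)\,dt+\Psi_kr_T^2\Big].\tag{3.8}$$
*In particular, $\nu^\circ$ is the unique maximizer of $\overline H_j(\cdot\,;\mu)$ over $\mathcal A^j$. It is also the only solution of (3.6) in $\mathcal A^j$ with $q_0=Q^j$ and $\mathcal M$ a square-integrable $\mathcal F^j$-martingale.*

*Proof.* See Appendix A.3.

### 3.3. The Equilibrium

We can now state the main theorem of [4, Section 3].

**Theorem 3.4.** *In the setting of Section 2, for every $T>0$ and $\lambda\in\mathbb R$, there is exactly one mean-field equilibrium. Its mean fields $(\bar\nu^k)_k$ and mean inventories $(\bar q^k)_k$ form the solution (3.4) of (3.2) with $\alpha=\widehat A$ and $\boldsymbol m=(m_k)_k$. An agent $j$ of type $k$ trades at the rate*
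$$\nu^{j,*}_t=\bar\nu^k_t+(Q^j-m_k)\rho_k'(t)=\bar\nu^k_t+\frac{h^k_{2,t}}{2a_k}\big(q^{j,\nu^{j,*}}_t-\bar q^k_t\big),\qquad h_2^k=2a_k\frac{\rho_k'}{\rho_k}<0 .\tag{3.9}$$
*This control solves (3.6) with $\mu=\bar\nu$ and $q_0=Q^j$.*

*Proof.* See Appendix A.4.

By the tower property, $\mathbb E[\widehat A_u\mid\mathcal F_t]=\mathbb E[A_u\mid\mathcal F_t]$ in (3.4). For $\phi_k>0$ and $\xi_k=\sqrt{a_k\phi_k}$, differentiating $v_k$ gives the expression in [4]:
$$h^k_{2,t}=-2\xi_k\,\frac{\Psi_k\cosh(\gamma_k(T-t))+\xi_k\sinh(\gamma_k(T-t))}{\xi_k\cosh(\gamma_k(T-t))+\Psi_k\sinh(\gamma_k(T-t))}.$$

**Remark 3.5.** The non-blow-up criterion invoked in [4, Appendix B.1] requires $L+L^\top\le0$ for a certain block-triangular matrix $L$. This inequality is inferred there from the signs of the eigenvalues of $L$, which do not imply it. For example, when $\boldsymbol\phi=0$ and $K\ge2$, that matrix $L+L^\top$ has a zero diagonal block and a non-zero off-diagonal block, so it is indefinite. Proposition 3.2 shows that the asserted conclusion is nevertheless true for all parameters.

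## 4. The $\epsilon$-Nash Property in the Finite Game

Suppose that all agents other than $j$ use the processes (3.9) in the $N$-player game. For a class $\mathcal A$ of deviations containing $\nu^{j,*}$, put
$$\epsilon_{N,j}(\mathcal A)=\sup_{\nu\in\mathcal A}H_j(\nu,\nu^{-j,*})-H_j(\nu^{j,*},\nu^{-j,*})\ge0,\qquad\eta_N=\max_k\Big|\frac{N_k}N-p_k\Big| .$$

**Theorem 4.1.** *In the setting of Section 2, there is a constant $C$ such that, for all $N\ge2|\lambda|T/\min_ka_k$ and all $j\le N$,*
$$\epsilon_{N,j}(\mathcal A^j)\le C\big(\eta_N^2+N^{-2}\big),\qquad\epsilon_{N,j}(\mathcal A^+)\le C\big(\eta_N^2+N^{-1}\big).\tag{4.1}$$
*Consequently, if $0<\delta_N\to0$ and $\eta_N=o(\delta_N)$, then, uniformly in $j$,*
$$\epsilon_{N,j}(\mathcal A^j)=o(1/N)+o(\delta_N).\tag{4.2}$$
*If $\delta_N$ is also non-increasing, then (4.2) holds with $\mathcal A^+$ in place of $\mathcal A^j$.*

*Proof.* See Appendix B.1.

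Statement (4.2) is the theorem of [4, Section 4]. When the limiting price is $\mathcal F$-adapted, the $N$-player price is $\mathcal F^+$-adapted, so the bounds for $\mathcal A^+$ cover a deviator who also learns from that price. For such a deviator, Appendix B.2 shows that the order $1/N$ is attained, and that (4.2) can fail if $\delta_N$ oscillates. Rates of order $1/N$ are known for other linear-quadratic games [12].

**Remark 4.2.** The proof in [4, Appendix C] bounds $H_j-\overline H_j$ for one deviation at a time. That bound contains a term of order $1/N$ whose constant depends on the deviation, so it does not by itself give (4.2). Keeping the negative term $-D_k$ in (3.8) makes the estimate uniform and squares the error.

## 5. Conclusion

The solvability of the trading game of [4] rests on one deterministic fact: started from zero, unforced aggregate long and short positions cannot decrease. This fact makes one block of a matrix exponential invertible. The closed-form equilibrium and its $\epsilon$-Nash property then follow from a linear change of variables and the expansion of a square. The argument uses the assumption that all types face the same aggregate impact, and we make no claim for the type-dependent impact matrices of [5].

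## Appendix A. Proofs for Section 3 – The Mean-Field Game

### A.1. Proof of Lemma 3.1

We have $V_T=I$. Suppose that $V_sy=0$ for some $s<T$, and let $q(t)$ consist of the first $K$ coordinates of $e^{-(t-s)B}\binom0y$. The last $K$ coordinates are then $2\boldsymbol aq'(t)$, and (3.3) gives
$$2a_kq_k''=2\phi_kq_k-\lambda\sum_lp_lq_l',\qquad q_k(s)=0,\qquad a_kq_k'(T)=-\Psi_kq_k(T).\tag{A.1}$$
It suffices to prove that $q(T)=0$. Indeed, then $q'(T)=0$ as well, and $y=0$ because the matrix exponential is invertible.

*The case $\lambda\ge0$.* Define the aggregate long and short positions
$$P_\pm=\sum_kp_k\max(\pm q_k,0).$$
Each $q_k$ is analytic on $\mathbb R$, so it either vanishes identically or has finitely many zeros in $[s,T]$. We may thus cut $[s,T]$ into finitely many intervals inside which every $q_k$ has constant sign. On each interval, $P_\pm$ are smooth and $\sum_lp_lq_l'=P_+'-P_-'$. Multiplying (A.1) by $\pm p_k/(2a_k)$ and summing over the $k$ with $\pm q_k>0$ gives
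$$P_+''\ge c_+(P_-'-P_+'),\qquad P_-''\ge c_-(P_+'-P_-'),\qquad c_\pm=\lambda\sum_{k:\,\pm q_k>0}\frac{p_k}{2a_k}\ge0 .$$
So whichever of $P_+'$ and $P_-'$ is smaller has a non-negative derivative, and both do when they are equal. Hence the Lipschitz function $\min(P_+',P_-')$ is non-decreasing on each interval.

At a cut point, $P_\pm'$ can only jump upwards, because $\max(\pm q_k,0)$ can have a corner only where it attains its minimum value $0$. Also $P_\pm'(s+)\ge0$, since $P_\pm\ge0=P_\pm(s)$. It follows that $P_\pm'(T-)\ge0$. The terminal condition in (A.1) now gives
$$0\le(P_++P_-)'(T-)=\sum_kp_k|q_k|'(T-)=-\sum_k\frac{p_k\Psi_k}{a_k}|q_k(T)| .$$
The last equality also covers the indices with $q_k(T)=0$, since these have $q_k'(T)=0$. Hence $q(T)=0$.

*The case $\lambda<0$.* Multiply (A.1) by $p_kq_k$, sum over $k$ and integrate by parts. This gives
$$\sum_kp_k\Big[\Psi_kq_k(T)^2+\int_s^T\big(a_k(q_k')^2+\phi_kq_k^2\big)dt\Big]=\frac\lambda4\Big(\sum_kp_kq_k(T)\Big)^2\le0,$$
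so again $q(T)=0$. ∎

### A.2. Proof of Proposition 3.2

Put $\boldsymbol w=U\boldsymbol q+2V\boldsymbol a\boldsymbol\nu$. By Lemma 3.1, the map $(\boldsymbol q,\boldsymbol\nu)\mapsto(\boldsymbol q,\boldsymbol w)$ is an invertible linear change of variables with smooth deterministic coefficients. From (3.3),
$$U'=-2V\boldsymbol\phi,\qquad V'=(V\Lambda-U)J.\tag{A.2}$$
Whenever $d\boldsymbol q=\boldsymbol\nu\,dt$, the product rule therefore gives
$$d\boldsymbol w=V\big\{d(2\boldsymbol a\boldsymbol\nu)+(\Lambda\boldsymbol\nu-2\boldsymbol\phi\boldsymbol q)\,dt\big\}.$$
Thus, given the first line of (3.2), the other two are equivalent to
$$d\boldsymbol w_t=-V_t\mathbf 1\alpha_t\,dt+V_t\,d\mathcal M_t,\qquad\boldsymbol w_T=0 .$$
Since $V$ and $V^{-1}$ are smooth and deterministic, $\int V\,d\mathcal M$ is a martingale, or a square-integrable martingale, exactly when $\mathcal M$ is. The last display therefore has the unique solution
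$$\boldsymbol w_t=\mathbb E\Big[\int_t^TV_u\mathbf 1\alpha_u\,du\;\Big|\;\mathcal F_t\Big].$$
This process lies in $\mathbb H^2$, and its martingale part is square-integrable.

Solving for $\boldsymbol\nu$ gives (3.4). The first line of (3.2) becomes the pathwise linear ODE $\boldsymbol q'=J(\boldsymbol g_1+\boldsymbol g_2\boldsymbol q)$ with $\boldsymbol q_0=\boldsymbol m$. It has a unique solution, which is adapted, and Gronwall's inequality gives $\boldsymbol q,\boldsymbol\nu\in\mathbb H^2$. This proves existence and uniqueness.

It remains to identify the coefficients. The second equation in (A.2) reads $V'=V(\Lambda+\boldsymbol g_2)J$. This is the equation defining the time-ordered exponential, which proves item 2.

Differentiating $V\boldsymbol g_2=-U$ now gives the equation in item 1. Its solution is unique because its right-hand side is locally Lipschitz.

Finally, $UY_1+VY_2=2\boldsymbol\Psi-2\boldsymbol\Psi=0$, so $\binom{Y_1}{Y_2}=\binom I{\boldsymbol g_2}Y_1$. The left side has rank $K$, so $Y_1$ is invertible and item 3 follows. ∎

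### A.3. Proof of Lemma 3.3

By (3.5), the function $(Q^j-m_k)\rho_k$ solves the homogeneous version of (3.6) with initial value $Q^j-m_k$. Hence $\nu^\circ$ and its inventory $q^\circ$ solve (3.6), with the same martingale $\mathcal M$ as $u^k[\mu]$.

Expand the squares in (2.2). By (2.1), $\mathbb E[r_tA_t]=\mathbb E[r_t\widehat A_t]$ for almost every $t$. Fubini's theorem then gives
$$\begin{aligned}&\overline H_j(\nu^\circ+\omega;\mu)-\overline H_j(\nu^\circ;\mu)+D_k(\omega)\\&\qquad=\mathbb E\int_0^T\omega_t\Big\{\int_t^T(\widehat A_u+\lambda\mu_u-2\phi_kq_u^\circ)\,du-2\Psi_kq^\circ_T-2a_k\nu^\circ_t\Big\}dt .\end{aligned}$$
Integrating (3.6) over $[t,T]$ shows that the braces equal $\mathcal M_T-\mathcal M_t$. The right side therefore vanishes by (2.1), which proves (3.8). Since $D_k(\omega)\ge a_k\|\omega\|^2$, the control $\nu^\circ$ is the unique maximizer.

For $\omega\in\mathcal A^j$, the same computation applies to any solution of (3.6) with $q_0=Q^j$ and a square-integrable $\mathcal F^j$-martingale. Such a solution is thus a maximizer, and so equals $\nu^\circ$. ∎

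### A.4. Proof of Theorem 3.4

Take any $\mathcal F$-predictable $\bar\nu^1,\dots,\bar\nu^K\in\mathbb H^2$, and let $\bar\nu=\sum_kp_k\bar\nu^k$. By Lemma 3.3, the best responses are unique and are given by (3.7) with $\mu=\bar\nu$. The variables $Q^j-m_{k(j)}$ are independent and centred, with bounded variances. By Kolmogorov's strong law, the average best response of type $k$ converges to $u^k[\bar\nu]$.

Consistency (3.1) therefore holds exactly when $\bar\nu^k=u^k[\bar\nu]$ for every $k$. By the definition of $u^k$, this says that $(\bar\nu^k)_k$ solves (3.2), row by row, with $\alpha=\widehat A$. Proposition 3.2 provides exactly one such vector.

The first expression in (3.9) is (3.7). Integrating it gives $q^{j,\nu^{j,*}}-\bar q^k=(Q^j-m_k)\rho_k$, which yields the second. ∎

## Appendix B. Proofs for Section 4 – The Finite Game

### B.1. Proof of Theorem 4.1

Below, $C$ denotes constants independent of $N$, $j$ and the deviation. By (3.9), the empirical flow differs from $\bar\nu$ by
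$$e:=\frac1N\sum_{i\le N}\nu^{i,*}-\bar\nu=\sum_l\Big(\frac{N_l}N-p_l\Big)\bar\nu^l+\frac1N\sum_{i\le N}(Q^i-m_{k(i)})\rho_{k(i)}' .\tag{B.1}$$
Independence gives $\|e\|\le C(\eta_N+N^{-1/2})$. Let $e^j$ be obtained from $e$ by deleting the terms $i\ne j$ in the last sum. Then $\|e^j\|\le C(\eta_N+N^{-1})$. Write $k=k(j)$ and $q^*=q^{j,\nu^{j,*}}$, and note that $\|q^*\|\le C$.

Suppose that agent $j$ deviates to $\nu^{j,*}+\omega$, where $\omega\in\mathcal A^+$, and put $r_t=\int_0^t\omega_u\,du$. The empirical flow becomes $\bar\nu+e+\omega/N$. By (2.2), (2.3) and (3.8), the gain from deviating is exactly
$$G(\omega)=-D_k(\omega)+\lambda\,\mathbb E\int_0^T\Big\{r_te_t+\frac1N(q_t^*+r_t)\,\omega_t\Big\}dt .\tag{B.2}$$
Since $\|r\|\le T\|\omega\|$ and $|\lambda|T/N\le a_k/2$, the Cauchy–Schwarz inequality gives
$$G(\omega)\le-\frac{a_k}2\|\omega\|^2+|\lambda|\Big(T\|e\|+\frac{\|q^*\|}N\Big)\|\omega\|\le\frac{\lambda^2}{2a_k}\Big(T\|e\|+\frac{\|q^*\|}N\Big)^2 .$$
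This proves the second bound in (4.1).

If $\omega\in\mathcal A^j$, then $r$ is independent of each $Q^i$ with $i\ne j$. We may then replace $e$ by $e^j$ in (B.2), and the same estimate proves the first bound. Statement (4.2) follows because $N^{-2}=o(1/N)$ and $\eta_N^2\le\eta_N=o(\delta_N)$.

For the last assertion, observe that $N_1-Np_1$ changes by $1-p_1$ or by $-p_1$ when $N$ increases by one. Hence
$$\frac{\min(p_1,1-p_1)}{N+1}\le\eta_N+\eta_{N+1}.$$
If $\delta_N$ is non-increasing, the right side is $o(\delta_N)$. Thus $1/N=o(\delta_N)$, and the second bound in (4.1) is $o(\delta_N)$. ∎

### B.2. Sharpness for an Agent Who Learns from the Finite-Player Price

Take two types with identical parameters $(a,\phi,\Psi)$, assigned to the agents alternately. Let $\lambda>0$ and $A=M=0$, let $\mathcal F$ be trivial, and let the $Q^i$ have mean $0$ and variance $1$. Then $\bar\nu=0$ and $e=Z\rho'$, where $Z=N^{-1}\sum_{i\le N}Q^i$. The price $S_t=S_0+\lambda Z(\rho(t)-1)$ reveals $Z$ immediately after time $0$.

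For the deviation $\omega_t=-cZ\mathbf 1_{\{t>0\}}$, identity (B.2) gives
$$G(\omega)=\frac1N\Big\{c\lambda\int_0^Tt\,|\rho'(t)|\,dt-c^2\Big(aT+\frac{\phi T^3}3+\Psi T^2\Big)\Big\}+O(N^{-2}).$$
The expression in braces is positive for small $c>0$, so the order $1/N$ is attained. Moreover, $\eta_N=0$ for even $N$ and $\eta_N=1/(2N)$ for odd $N$. Choose $\delta_N=1/N$ for even $N$ and $\delta_N=N^{-1/2}$ for odd $N$. Then $\eta_N=o(\delta_N)$, but (4.2) fails for this better-informed agent.
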